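# The Limit of Mixed Negative Imaginary and Small-Gain Control Using Hybrid Integrator-Gain Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid integrator-gain system (HIGS) can stabilize negative imaginary (NI) plants, but physical plants are NI only up to some frequency. In this paper, we determine how large the plant gain may be beyond that frequency. We consider stable, strictly proper plants that are strictly NI on a low-frequency band and satisfy the DC loop gain condition. Let the HIGS have gain $k_h$ and integrator frequency $\omega_h>0$, and put $\alpha=\omega_h/k_h$. The loop is exponentially stable if, above the band, $k_h$ times the plant gain is smaller by a constant factor than $\rho(\omega)=2\alpha/(\omega+\sqrt{\omega^2+4\alpha^2})$. For multi-HIGS with an unrestricted number of channels, this bound is exact: any continuous bound that decays at most polynomially and exceeds $\rho$ at some frequency admits an unstable loop. For a single HIGS, the constant in the asymptote $\omega_h/(k_h^2\omega)$ of the permitted plant gain is sharp. In particular, the mixed NI and small-gain theorem fails for every such HIGS, however small the constant gain bound is. No restriction is placed on the order of the plants.

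## I. INTRODUCTION

Negative imaginary (NI) systems theory [1] gives robust stability conditions for flexible structures with colocated force actuators and position sensors. In practice, the NI property is lost at high frequencies. For linear controllers, this is handled by the mixed NI and small-gain theorem [2], [3]. Roughly speaking, it suffices that the plant is NI at low frequencies and that the loop gain is below one at the remaining frequencies.

The hybrid integrator-gain system (HIGS) [4], [5] switches between an integrator and a gain so that its input and output remain in a sector. Shi, Nikooienejad, Petersen and Moheimani [6] showed that a HIGS and its parallel version, the multi-HIGS, are nonlinear NI systems that can stabilize minimal linear NI plants. Resonant and digital variants followed in [7], [8]. The nanopositioner used in [6] is NI only up to 3976 Hz. Its observed stability is explained there by appeal to the mixed theorem, and the integrator frequency is treated as a performance parameter only. However, a nonlinear controller moves energy between frequencies, so the mixed theorem does not apply directly.

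Frequency-domain conditions for HIGS loops include the circle criterion [4], [5] and the Popov-like conditions of van den Eijnden et al. [9], which use the switching rule. These are sufficient conditions. Converse NI theorems are available for linear systems [10], and nonlinear NI systems have been studied through finite-frequency integrals [11]. To our knowledge, no earlier work decides whether the mixed theorem holds for a HIGS, or what should replace it.

In this paper, we answer both questions for stable, strictly proper plants that are strictly NI up to a frequency $\omega_c$ and satisfy the DC gain condition. Theorem 1 gives a gain bound $\rho$ above $\omega_c$ that guarantees stability. Its proof is a standard argument in the spirit of [9]. The main contributions are two converse results.

- For a single HIGS, consider the bound $\min\{\epsilon,\mu/\omega\}$ on the plant gain. If $\mu<\omega_h/k_h^2$, it guarantees stability for small $\epsilon$. If $\mu>\omega_h/k_h^2$, it admits an unstable loop for every $\epsilon>0$ and every $\omega_c>0$ (Theorem 2).
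- For multi-HIGS with an unrestricted number of identical channels, a continuous bound that decays at most polynomially guarantees stability if and only if it nowhere exceeds $\rho$ (Theorem 3).

Both constructions use the fact that a low-frequency signal can imitate any waveform on a bounded interval, provided that it is very large elsewhere. This is known as superoscillation [12], and we obtain it from Bernstein's weighted polynomial approximation [13]. We place the large values in the gain mode, where the HIGS dissipates nothing. Periodic signals have been used to construct unstable Lur'e systems in [14], and additional channels have been used to make a multiplier test exact in [15].

Section II describes the controllers and plants. Section III gives conditions for stability and instability. Sections IV and V treat a single HIGS and multi-HIGS, respectively. Section VI returns to the nanopositioner, and Section VII concludes.

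*Notation:* For a square matrix, $\operatorname{Im}X=(X-X^*)/(2j)$. The Fourier transform is $\hat f(\omega)=\int f(t)e^{-j\omega t}dt$, and $f^\pm=\max\{\pm f,0\}$. The letter $c$ denotes positive constants that may change from line to line. The Taylor polynomials of $\cosh$ and $\sinh$ of degrees $2n$ and $2n+1$ are $\mathrm{ch}_n$ and $\mathrm{sh}_n$. Comparison with the Taylor polynomials of $e^{-x}$ gives $|\mathrm{ch}_n'|\le \mathrm{ch}_n$, and $\mathrm{sh}_n'=\mathrm{ch}_n\le \mathrm{sh}_n+1$ on $[0,\infty)$.

## II. PRELIMINARIES

### A. Hybrid Integrator-Gain Systems

A HIGS with input $y$, output $u$ and parameters $k_h,\omega_h>0$ is described by [4]

$$\dot u=\omega_hy\ \text{ if }(y,u,\dot y)\in\mathcal F_1,\qquad u=k_hy\ \text{ if }(y,u,\dot y)\in\mathcal F_2. \tag{1}$$

Here, $\mathcal F=\{yu\ge u^2/k_h\}$, $\mathcal F_2=\{u=k_hy,\ \omega_hy^2>k_hy\dot y\}$ and $\mathcal F_1=\mathcal F\setminus\mathcal F_2$. Solutions are locally absolutely continuous, remain in $\mathcal F$ and satisfy (1) almost everywhere. A multi-HIGS consists of $N$ such elements in parallel. It is connected in positive feedback with a minimal realization $\dot x=Ax+Bu$, $y=Cx$ of a plant $G(s)$.

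Let $K=\operatorname{diag}\{k_{h,i}\}$. Replacing $y$ by $K^{1/2}y$ and $u$ by $K^{-1/2}u$ makes all gains equal to one. The integrator frequencies become $\alpha_i=\omega_{h,i}/k_{h,i}$ and the plant becomes $K^{1/2}GK^{1/2}$. **All lemmas and theorems below refer to this normalized loop.** For one channel, we define

$$v=y-u,\qquad w=\alpha y-\dot u,$$

and we call $v$ the *gap*.

**Lemma 1.** Let $y$ be locally Lipschitz. A locally absolutely continuous $u$ is a solution if and only if, almost everywhere,

$$uv\ge0,\qquad vw=0,\qquad yw\ge0. \tag{2}$$

There is exactly one solution on $[t_0,\infty)$ with $v(t_0)=0$. It is

$$u=\mathcal Sy^+-\mathcal Sy^-,\qquad \mathcal Sf(t)=\min_{t_0\le\tau\le t}\Big\{f(\tau)+\alpha\int_\tau^tf\Big\}. \tag{3}$$

*Proof:* See Appendix.

We note three consequences of (2). First, $u=y$ is a solution on any interval where $y\dot y\le\alpha y^2$. Second, $\dot v=\dot y-\alpha y$ wherever $v\neq0$. Third,

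$$v\dot u=\alpha vy\ge\alpha v^2. \tag{4}$$

### B. Mixed Negative Imaginary Systems

**Definition 1.** Let $\omega_c>0$, and let $\gamma:[\omega_c,\infty)\to(0,\infty)$ be continuous. The class $\mathcal M(\omega_c,\gamma)$ consists of all square, stable, strictly proper, real-rational $G$ such that

1. $\operatorname{Im}G(j\omega)<0$ for $0<\omega\le\omega_c$;
2. $\sup_{\omega\ge\omega_c}\|G(j\omega)\|/\gamma(\omega)<1$;
3. $G(0)<I$.

The first condition makes $G(0)$ symmetric, and the third is the DC gain condition of [6]. Since $|u|\le|y|$, the mixed theorem would suggest that $\gamma\equiv1$ guarantees stability. The relevant bound is instead

$$\rho(\omega)=\frac{2\alpha}{\omega+\sqrt{\omega^2+4\alpha^2}},$$

which is the positive root of $\omega\rho=\alpha(1-\rho^2)$.

## III. STABILITY AND INSTABILITY CONDITIONS

### A. A Condition for Stability

**Theorem 1.** Consider a multi-HIGS, and let $\alpha=\min_i\alpha_i>0$. If $\gamma\le\rho$ on $[\omega_c,\infty)$, then its interconnection with any $G\in\mathcal M(\omega_c,\gamma)$ of matching size is globally exponentially stable.

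*Proof:* By Definition 1, $I-\tau G(j\omega)$ is nonsingular for all real $\omega$ and all $\tau\in[0,1]$. Hence, no eigenvalue of $A+\tau BC$ meets the imaginary axis, and $A_1=A+BC$ is Hurwitz. The plant equation is $\dot x=A_1x-Bv$.

Choose $\theta<1$ such that $\|G(j\omega)\|\le\theta\rho(\omega)$ for $\omega\ge\omega_c$. Let complex vectors $y,v$ satisfy $y=G(j\omega)(y-v)$. We claim that

$$\operatorname{Re}(j\omega v^*y)\le\theta\alpha|v|^2. \tag{5}$$

For $0\le\omega\le\omega_c$, the left side equals $\omega u^*\operatorname{Im}G(j\omega)u\le0$, where $u=y-v$. For $\omega\ge\omega_c$, put $d=\theta\rho(\omega)$. The inequality $|y|\le d|y-v|$ is equivalent to

$$\Big|y+\frac{d^2}{1-d^2}v\Big|\le\frac{d}{1-d^2}|v|.$$

So the left side of (5) is at most $\omega d|v|^2/(1-d^2)\le\theta\alpha|v|^2$.

Take $\theta'\in(\theta,1)$. With $\theta'$ in place of $\theta$, (5) is strict for $v\ne0$ at all frequencies, including infinity. The Kalman-Yakubovich-Popov lemma [16] then gives $X=X^T$ and $c>0$ such that

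$$(2x^TX+v^TC)(A_1x-Bv)\le\theta'\alpha|v|^2-c|x|^2$$

for all $x,v$. Setting $v=0$ shows that $X>0$. By (4), the function $W=x^TXx+\frac12|v|^2$ satisfies $\dot W\le-c|x|^2-(1-\theta')\alpha|v|^2$. ∎

### B. A Condition for Instability

We call $y$ *antiperiodic* if $y(t+T)=-y(t)$. Each component of a continuous antiperiodic input vanishes in every interval of length $T$. Its response is therefore given by (3) with the minimum taken over $[t-T,t]$, and is also antiperiodic. For odd $m>0$, we write

$$\omega_m=\frac{m\pi}{T},\qquad y_m=\frac1T\int_{-T/2}^{T/2}y(t)e^{-j\omega_mt}dt.$$

The next lemma turns an antiperiodic signal with suitable harmonics into a destabilizing plant.

**Lemma 2.** Suppose that $c_1\omega^{-\nu}\le\gamma(\omega)\le c_2/\omega$ for some $c_1,c_2>0$ and an integer $\nu\ge1$. Let $u$ be the response of a multi-HIGS to a Lipschitz antiperiodic input $y$. Assume that $\omega_1<\omega_c$, that $\omega_m\ne\omega_c$ and $u_m\neq0$ for all $m$, and that for some $\theta<1$,

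$$\operatorname{Im}(u_m^*y_m)<0\ \ (\omega_m<\omega_c),\qquad |y_m|\le\theta\gamma(\omega_m)|u_m|\ \ (\omega_m>\omega_c). \tag{6}$$

Then there exists $G\in\mathcal M(\omega_c,\gamma)$ for which the closed loop has an exponentially growing solution. The matrix $G(0)$ can be taken to be an arbitrarily small positive multiple of $I$.

*Proof:* See Appendix.

The closed loop is homogeneous, so such a solution can start arbitrarily close to the origin. To construct signals that satisfy (6), we use the following form of Bernstein's theorem.

**Lemma 3.** Let $f$ be smooth, with $f$ and each of its derivatives bounded. Given $\beta,\eta>0$ and an integer $l\ge0$, there is a polynomial $Q$ such that, for all sufficiently large $n$,

$$|Q^{(i)}(t)-f^{(i)}(t)|\le\eta\,\mathrm{ch}_n(\beta t),\qquad t\in\mathbb R,\quad 0\le i\le l.$$

If $f$ is even or odd, then $Q$ can be given the same parity.

*Proof:* See Appendix.

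## IV. A SINGLE HIGS

In this section, we prescribe the gap and then construct an input that produces it.

### A. Deconvolution by the Gap

Fix $\phi\in C^\infty(\mathbb R)$ with $\phi(1)=0$, $\dot\phi(1)>0$, $\phi>0$ on $(1,2)$, $\phi=0$ on $[2,\infty)$ and $\int_1^2\phi=1$. Define

$$v(t)=\begin{cases}0,&|t|\le1,\\-\operatorname{sgn}(t)\,\phi(|t|),&|t|\ge1,\end{cases}\qquad V(t)=\int_{-\infty}^tv. \tag{7}$$

Then $v$ is odd, $V$ is even, both are supported in $[-2,2]$, and $V=1$ on $[-1,1]$.

**Lemma 4.** The function $v$ in (7) has the following properties.

(a) There is a linear map $\mathcal D$ from smooth functions to $C^1$ functions supported in $[-7,7]$ such that $(\mathcal De)*v=e$ on $[-4,4]$ and $\|\mathcal De\|_{C^1}\le c\|e\|_{C^5[-5,5]}$. It maps even functions to odd ones, and odd functions to even ones.

(b) Every even $e\in C_c^\infty$ is a limit in $C^5(\mathbb R)$ of functions $f*v$ with $f\in C_c^\infty$ odd.

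*Proof:* See Appendix.

### B. The Stability Threshold for a Single HIGS

**Theorem 2.** Consider a single HIGS with $\alpha>0$. Let $\omega_c,\epsilon,\mu>0$ and $\gamma(\omega)=\min\{\epsilon,\mu/\omega\}$.

(a) If $\mu\le\alpha(1-\epsilon^2)$, then the loop is globally exponentially stable for every scalar $G\in\mathcal M(\omega_c,\gamma)$.

(b) If $\mu>\alpha$, then there is a scalar $G\in\mathcal M(\omega_c,\gamma)$ with $0<G(0)<\epsilon$ for which the loop has an exponentially growing solution.

*Proof:* In (a), we have $\omega\gamma\le\alpha(1-\gamma^2)$. Hence, $\gamma\le\rho$ and Theorem 1 applies.

For (b), put $\xi_c=\omega_c/\alpha$ and choose $\delta\in(0,\frac12)$ such that

$$\frac{2\delta}{1-2\delta}<\epsilon,\qquad\frac{1+2\delta}{1-2\delta}<\frac\mu\alpha. \tag{8}$$

We rescale time so that the integrator frequency is a small number $\lambda$, to be chosen below. With $\xi=\omega/\lambda$, the band edge is at $\xi=\xi_c$ and the gain bound is $\min\{\epsilon,(\mu/\alpha)/\xi\}$.

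***Step 1. An input with gap $v$.*** Let $\chi:[0,\infty)\to[0,1]$ be smooth. We take it to be zero near $0$, one on $[1,2]$, nonincreasing on $[2,3]$ and zero on $[3,\infty)$. Solve

$$\dot q=\lambda\int_t^2\phi+\lambda^2\chi\tilde r,\qquad\dot{\tilde r}=q,\qquad q(1)=-1,\quad\tilde r(1)=0$$

on $[0,\infty)$, and let $r$ be the even extension of $\chi\tilde r$. Then $q=-1+O(\lambda)$ uniformly, and $q$ is constant on $[3,\infty)$. As $\lambda\to0$, $r$ converges in $C^5$ to $r_0(t)=\chi(|t|)(1-|t|)$.

Define $p=v+\lambda q$ on $[1,\infty)$. We have $p(1)=-\lambda$ and $\dot p(1)=-\dot\phi(1)+\lambda^2$. For small $\lambda$, we can therefore extend $p$ to a smooth odd function with $\dot p\le-\lambda/2$ on $[-1,1]$. Put

$$y^\circ=\lambda V+\lambda^2r+p,\qquad u^\circ=y^\circ-v.$$

We check that this pair satisfies (2) for small $\lambda$.

*Case 1: $|t|<1$.* Here, $u^\circ=y^\circ$ and $\dot y^\circ\le-\lambda/2+O(\lambda^2)<0$. Since $y^\circ(1)=0$, we have $y^\circ>0$, and (2) follows.

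*Case 2: $|t|\ge1$.* Extend $q$ from $[1,\infty)$ as an odd function. Then $u^\circ=\lambda(V+q+\lambda r)$ and $\dot q=\lambda V+\lambda^2r$, which give

$$w=\lambda^2(q-\dot r).$$

This odd function vanishes for $1\le|t|\le2$. For $t\ge2$, we have $q-\dot r=(1-\chi)q-\dot\chi\tilde r\le0$. Moreover, $u^\circ>0$ for $t\le-1$ and $u^\circ<0$ for $t\ge2$. On $[1,2]$, we have $u^\circ\le0$, because $u^\circ(1)=0$, $\dot u^\circ=\lambda(u^\circ+v)$ and $v\le0$. Thus, (2) holds.

***Step 2. The even part of $y^\circ$.*** The function $(1+2\xi^2)e^{-\xi^2}$ takes values in $[0,2]$. It is the transform of an even function with integral one and negative second moment. Approximating that function in $L^1((1+t^2)dt)$ gives an even $\kappa\in C_c^\infty(\mathbb R\setminus\{0\})$ with integral one, negative second moment and $|1-\hat\kappa|\le1+\delta$.

Put $b(\xi)=(1-\hat\kappa(\xi))/\xi$. Replacing $\kappa(t)$ by $\kappa(t/\ell)/\ell$ replaces $b(\xi)$ by $\ell b(\ell\xi)$. By taking $\ell$ small, we may therefore assume that

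$$b(\xi)\le-c\xi\ \ (0<\xi\le\xi_c),\qquad|b(\xi)|\le\min\{\delta,(1+\delta)/\xi\}\ \ (\xi>0).$$

The kernel $h_0(t)=\frac\lambda2\operatorname{sgn}t-\lambda\int_0^{\lambda t}\kappa$ is odd and compactly supported. It satisfies

$$\hat h_0(\omega)=-jb(\xi),\qquad h_0*v=\lambda V-\lambda^2\kappa(\lambda\,\cdot)*V.$$

The last term is $O(\lambda^2)$, its derivative is $O(\lambda^3)$, and it vanishes on $[-4,4]$ for small $\lambda$.

By Lemma 4(b), choose an odd $h_*$, independent of $\lambda$, with $h_**v$ close to $r_0$ in $C^5(\mathbb R)$. Put $h_1=h_*+\mathcal D(r-h_**v)$. If the approximation is close enough, then for all small $\lambda$,

$$h_1*v=r\ \text{ on }[-4,4],\qquad\|h_1*v-r\|_{C^1(\mathbb R)}\le\tfrac1{20}.$$

The kernel $h_1$ is odd, and its support and $C^1$ norm are bounded independently of $\lambda$. Hence, $|\hat h_1(\omega)|\le c\min\{\omega,1/\omega\}$ for $\omega>0$.

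We now fix $\lambda$ so small that $h=h_0+\lambda^2h_1$ satisfies

$$h*v=\lambda V+\lambda^2r\ \ (|t|\le4),\qquad |h*v|\le\tfrac{\lambda}{10},\quad|(h*v)'|\le\tfrac{\lambda^2}{10}\ \ (|t|\ge4), \tag{9}$$

$$\operatorname{Im}\hat h>0\ \ (0<\xi\le\xi_c),\qquad|\hat h|\le\min\{\tfrac32\delta,(1+\tfrac32\delta)/\xi\}\ \ (\xi>0). \tag{10}$$

***Step 3. The odd part of $y^\circ$.*** On $[3,\infty)$, $p$ equals the constant $-\lambda(1+O(\lambda))$. Let $\beta=\lambda/8$ and let $0<\eta\le\beta$. Lemma 3 gives an odd polynomial $Q$ and an integer $n$ such that $|Q^{(i)}-p^{(i)}|\le\eta^2\mathrm{ch}_n(\beta t)$ for $i\le5$. Put $P=Q-\eta\,\mathrm{sh}_n(\beta t)$. For $t\ge3$,

$$-P\ge\frac\lambda2+\frac\eta2\big(\mathrm{sh}_n(\beta t)+1\big),\qquad|P'|\le2\eta\beta\big(\mathrm{sh}_n(\beta t)+1\big)\le\frac\lambda2|P|. \tag{11}$$

Also, $P\to p$ in $C^5[-5,5]$ as $\eta\to0$. Define

$$\Phi(t)=P\Big(\frac T\pi\sin\frac{\pi t}T\Big),\qquad h_2=\mathcal D(p-\Phi).$$

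The function $\Phi$ is odd and antiperiodic, and it contains only harmonics with $m\le\deg P$. The kernel $h_2$ is even. Its $C^1$ norm is as small as we wish if $\eta$ is small and then $T$ is large.

We take $T$ so large that $\pi\deg P/T<\lambda\xi_c$ and that $(h+h_2)*v$ is supported in $(-T/2,T/2)$. By excluding countably many values of $T$, we also ensure that $\omega_m\ne\lambda\xi_c$ and $\hat v(\omega_m)\ne0$ for all $m$. Let $y$ be the antiperiodic extension of

$$y=\Phi+(h+h_2)*v,\qquad|t|\le T/2.$$

By (9), $y=y^\circ$ on $[-4,4]$. For $4\le|t|\le T/2$ and large $T$, (11) gives $|\Phi|\ge\lambda/2$ and $|\dot\Phi|\le\lambda|\Phi|/2$. With $h_2$ small, (9) then gives

$$|y|\ge\tfrac34|\Phi|,\qquad|\dot y|\le\tfrac34\lambda|\Phi|\le\lambda|y|.$$

Thus, the gap of $y$ is exactly the antiperiodic extension of $v$.

***Step 4. The harmonics.*** Put

$$\zeta_m=\frac{y_m}{v_m}=\frac{\Phi_m}{v_m}+\hat h_2(\omega_m)+\hat h(\omega_m).$$

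The first two terms are real, because $\Phi$ and $v$ are odd and $h_2$ is even. Below the band edge, (10) gives

$$\operatorname{Im}(\bar u_my_m)=-|v_m|^2\operatorname{Im}\zeta_m<0.$$

Above the band edge, $\Phi_m=0$. With $h_2$ small in $C^1$, (10) gives $|\zeta_m|\le\min\{2\delta,(1+2\delta)/\xi_m\}$, where $\xi_m=\omega_m/\lambda$. Since $u_m=(\zeta_m-1)v_m$, we have $u_m\ne0$ and $|y_m|\le|\zeta_m||u_m|/(1-2\delta)$. By (8), the conditions (6) hold, and Lemma 2 completes the proof. ∎

**Remark 1.** Before normalization, the threshold $\mu=\alpha$ corresponds to the plant gain $\omega_h/(k_h^2\omega)$. Part (b) shows that no constant gain bound can replace it. The conclusion extends to any multi-HIGS, by using this plant in one channel and small first-order lags in the others.

**Remark 2.** Let $\epsilon<1$ in part (b). Then $1-G(j\omega)R\ne0$ whenever $\omega\ge0$, $\operatorname{Im}R\le0$ and $|R|\le1/\epsilon$. By the homotopy used in Theorem 1, every stable linear NI controller with $H_\infty$ norm at most $1/\epsilon$ stabilizes this plant. This includes all static gains in $[0,1]$ and the integral resonant controller $\alpha/(s+\alpha)$. The describing function of the HIGS also has modulus at most one and nonpositive imaginary part, so it does not detect the instability.

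## V. MULTI-HIGS

In this section, we show that $\rho$ cannot be increased at any frequency when the number of channels is free. We rescale time so that $\alpha=1$.

### A. Test Inputs

A *test input* is a smooth scalar function $y=a+\mathring y$, where $a>0$ is a constant and $\mathring y$ is a Schwartz function. Its response starts with $u=y$ in the far past. Its gap $v$ is Lipschitz and compactly supported, because $\dot y-y\le-a/2$ for large $|t|$.

Let $\zeta_0\in C_c^\infty$ satisfy $\zeta_0(-\omega)=\overline{\zeta_0(\omega)}$. To each test input, we associate the real odd Schwartz function

$$\psi_y=\operatorname{Im}\big(\overline{\hat v}\,\widehat{\mathring y}\big)-|\hat v|^2\operatorname{Im}\zeta_0.$$

**Lemma 5.** (a) There are two test inputs whose gaps satisfy $|\hat v_1|^2+|\hat v_2|^2\ge c(1+|\omega|)^{-4}$.

(b) If $1+\omega\operatorname{Im}\zeta_0(\omega)$ takes both signs, then finite sums of the functions $\psi_y$ are dense in the space of real odd Schwartz functions.

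*Proof:* See Appendix.

### B. The Exact Gain Bound for Multi-HIGS

**Theorem 3.** Let $\alpha,\omega_c>0$. Let $\gamma$ be continuous on $[\omega_c,\infty)$, with $\gamma(\omega)\ge c\,\omega^{-\nu}$ for some $c,\nu>0$. The following statements are equivalent.

1. $\gamma(\omega)\le\rho(\omega)$ for all $\omega\ge\omega_c$.
2. For every $N$, the multi-HIGS with $\alpha_1=\dots=\alpha_N=\alpha$ globally exponentially stabilizes every $N\times N$ plant in $\mathcal M(\omega_c,\gamma)$.

If the first statement fails, then one of these loops has an exponentially growing solution.

*Proof:* Theorem 1 gives one implication. For the converse, suppose that $\gamma(\omega_0)>\rho(\omega_0)$. By continuity, we may assume that $\omega_0>\omega_c$. By decreasing $\gamma$, we may also assume that $\gamma<1$ and that $\gamma$ is comparable to $\omega^{-\nu}$ for an integer $\nu\ge1$.

On the disc $|g|\le d<1$, the maximum of $\operatorname{Im}\frac g{1-g}$ is $d/(1-d^2)$. Hence, there is a conjugate-symmetric $g\in C_c^\infty$ that is a small positive multiple of $-j\omega$ on $[0,\omega_c]$ and satisfies

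$$|g|<\gamma\ \text{ on }[\omega_c,\infty),\qquad\omega_0\operatorname{Im}\frac{g(\omega_0)}{1-g(\omega_0)}>1.$$

Put $\zeta_0=g/(g-1)$. Then $\operatorname{Im}\zeta_0\ge c\omega$ on $[0,\omega_c]$, and $1+\omega\operatorname{Im}\zeta_0$ takes both signs. Fix a small $\delta>0$, depending only on $g$ and $\gamma$.

***Step 1. Choice of the channels.*** Take the two test inputs of Lemma 5(a). By Lemma 5(b), we can add finitely many others so that the sum $\psi$ of all the functions $\psi_y$ is arbitrarily small in the Schwartz topology. Stack all these inputs into a vector $y^\circ=a+\mathring y$, with gap vector $v$. The lower bound $|\hat v|^2\ge c(1+|\omega|)^{-4}$ is unaffected by the added channels. We can therefore arrange that

$$\zeta=\zeta_0+j\psi/|\hat v|^2\quad\text{satisfies}\quad|\zeta-\zeta_0|\le\delta\min\{\omega,\omega^{-\nu}\}\quad(\omega>0).$$

Let $h$ be the real Schwartz function with $\hat h=\zeta$. For $f=\widehat{\mathring y}-\zeta\hat v$, the number $\hat v^*f$ is real at each frequency. Hence,

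$$\hat E_1=\frac{f\hat v^*+\hat vf^*}{|\hat v|^2}-\frac{(\hat v^*f)\,\hat v\hat v^*}{|\hat v|^4}$$

is Hermitian and satisfies $\hat E_1\hat v=f$. It is the transform of a real Schwartz kernel with $E_1(-t)=E_1(t)^T$. The same formula, applied to $a$ and $\hat v(0)$, gives a constant real symmetric $E_0$ with $E_0\hat v(0)=a$. Thus,

$$y^\circ=(hI+E_0+E_1)*v.$$

***Step 2. Moving the Hermitian part below $\omega_c$.*** We choose, in this order, a small $\beta$, a large $R$, a small $\eta$, a polynomial $Q$ with an integer $n$, and a large $T_0\ge1/\beta$. By Lemma 3 and symmetrization, the matrix polynomial $Q$ can be chosen with

$$Q(-t)=Q(t)^T,\qquad\|Q^{(i)}-E_1^{(i)}\|\le\eta^2\mathrm{ch}_n(\beta t)\quad(i\le\nu+2).$$

Define

$$Z=\big(1+\eta\,\mathrm{ch}_n(\beta t)\big)\operatorname{sech}(t/T_0),\qquad E=ZE_0+Q\operatorname{sech}(t/T_0).$$

Then $\hat E$ is Hermitian. Its entries are combinations of derivatives of $\pi T_0\operatorname{sech}(\pi T_0\omega/2)$, with coefficients independent of $T_0$. Therefore,

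$$\sup_{\omega\ge\omega_c}\omega^\nu\|\hat E(\omega)\|\to0\quad\text{as }T_0\to\infty. \tag{12}$$

Let $\chi_R$ be a cutoff that equals one on $[-R,R]$ and decreases to zero on $R\le|t|\le R+1$, with a fixed smooth profile. Put

$$y=\chi_Ry^\circ+(1-\chi_R)\,E*v.$$

We have $|\dot Z|\le2\beta Z$. Also, $Q\operatorname{sech}(t/T_0)$ and its derivative are bounded by $c(\eta+\|E_1\|+\|\dot E_1\|)Z$. Since $v$ has compact support, it follows that for $|t|\ge R$,

$$|E*v-Za|+|(E*v)'|\le\big(c\beta+c\eta+o(1)\big)Z,$$

where $o(1)\to0$ as $R\to\infty$. Moreover, $Z\to1$ and $E\to E_0+E_1$ in $C^{\nu+2}$ on bounded intervals as $\eta\to0$ and $T_0\to\infty$. Our choices therefore ensure that

$$y_i>0,\qquad|\dot y_i|\le y_i/4\qquad(|t|\ge R) \tag{13}$$

in every channel. With $R$ beyond the support of $v$, the input $y$ has the same gap $v$ as $y^\circ$.

We can write $\hat y=(\zeta I+\hat E)\hat v+\hat e$, where

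$$e=\chi_R\,(E_0+E_1-E)*v-(1-\chi_R)\,h*v.$$

The same choices make $\int(1+|t|)|e|+\int|e^{(\nu+2)}|$ arbitrarily small. The function $\operatorname{Im}(\hat v^*\hat e)$ vanishes at zero and has a small derivative, while $\operatorname{Im}(\hat v^*\hat E\hat v)=0$. Using (12) and the lower bound on $|\hat v|$, we obtain

$$\operatorname{Im}(\hat v^*\hat y)\ge c\omega\ \ (0\le\omega\le\omega_c),\qquad|\hat y-\zeta_0\hat v|\le2\delta\omega^{-\nu}|\hat v|\ \ (\omega\ge\omega_c).$$

Now $\hat u=\hat y-\hat v$ and $\hat y-g\hat u=(1-g)(\hat y-\zeta_0\hat v)$. Also, $|\zeta_0-1|>\frac12$ for $\omega\ge\omega_c$. Since $\delta$ is small, there is $\theta<1$ such that

$$\operatorname{Im}(\hat u^*\hat y)\le-c\omega\ \ (0\le\omega\le\omega_c),\qquad|\hat u|\ge\tfrac13|\hat v|,\quad|\hat y|\le\theta\gamma|\hat u|\ \ (\omega\ge\omega_c). \tag{14}$$

***Step 3. Truncation and repetition.*** The input $y$ and its derivatives decay exponentially. Replace $y$ by $\tilde y=\chi_{R'}y$ with $R'$ large, and start the controller at rest. The cutoff on the right creates no gap, since there $\dot{\tilde y}_i\le\tilde y_i$.

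The cutoff on the left creates an additional gap $\tilde v$, with $0\le\tilde v_i\le\tilde y_i$. For $t\ge-R'$, (13) gives $\dot{\tilde v}_i\le-\frac34y_i$ as long as $\tilde v_i>0$. Since $\frac34\int_0^2e^{-t/4}dt>1$, the function $\tilde v$ is supported in $J=[-R'-1,-R'+2]$.

On each component of $\{\tilde v_i>0\}$, the function $\dot{\tilde v}_i=\dot{\tilde y}_i-\tilde y_i$ has mean zero, and so it vanishes somewhere. The total variation of $\dot{\tilde v}_i$ is therefore at most $2\int_J|\ddot{\tilde y}_i-\dot{\tilde y}_i|$. It follows that $(1+\omega^2)|\widehat{\tilde v}|$ and $|d\widehat{\tilde v}/d\omega|$ tend to zero uniformly as $R'\to\infty$. Also, $\tilde y\to y$ in the Schwartz topology. Hence, (14) holds for $\tilde y$ and its response, with slightly weaker constants.

Finally, repeat $\tilde y$ with alternating signs at a spacing $T>\max\{2R'+2,\pi/\omega_c\}$, chosen so that no $\omega_m$ equals $\omega_c$. The pulses do not overlap, and the controller is at rest between them. The Fourier coefficients are therefore the samples of the transforms at $\omega_m$, divided by $T$. Thus, (14) gives (6), and Lemma 2 applies. ∎

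## VI. ILLUSTRATIVE EXAMPLE: A MEMS NANOPOSITIONER

The controller in [6] has gains $0.5617$ and $0.6003$, and integrator frequencies $1.1516\times10^4$ and $1.1560\times10^4$ rad/s. Hence, $\alpha\approx1.93\times10^4$ rad/s. The table compares bounds on $\|K^{1/2}GK^{1/2}\|$ at the edge of the NI band and at the highest measured frequency.

| Bound | 3976 Hz | 25 kHz |
|---|---|---|
| Small-gain bound for the linear controller $\operatorname{diag}\{\alpha_i/(s+\alpha_i)\}$ | 1.6 | 7.7 |
| Bound suggested by the sector condition | 1 | 1 |
| Bound $\rho$ of Theorem 1 | 0.54 | 0.12 |

The linear bound grows like $\omega$, whereas the HIGS bound decays like $1/\omega$. By Theorem 2 and Remark 1, this same two-channel controller destabilizes plants that are NI up to 3976 Hz and have arbitrarily small gain above it. This does not contradict the experiment in [6], but it shows that these two properties alone cannot explain its stability. A given plant can instead be checked using (5), together with the stability of $A+BC$ in the normalized loop.

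## VII. CONCLUSION AND FUTURE WORK

We have shown how far the NI assumption in [6] can be replaced by a high-frequency gain bound, for stable, strictly proper plants that satisfy the DC gain condition. The bound $\rho$ is sufficient. Among continuous bounds with at most polynomial decay, it is exact when the number of channels is unrestricted. For a single HIGS, its high-frequency constant is sharp, and no constant bound is sufficient.

Several questions remain open. We have not shown that $\rho$ is exact at each finite frequency for a fixed number of channels. Our destabilizing plants have many lightly damped modes, so larger bounds may hold when the order or the damping is restricted. The corresponding bound for cascaded HIGS is also unknown.

## APPENDIX

**Proof of Lemma 1:** The sector condition is $uv\ge0$. Almost everywhere on $\{v=0\}$, we have $\dot u=\dot y$, and hence $yw=\alpha y^2-y\dot y$. So a solution satisfies (2) in both modes.

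Conversely, assume (2). We must show that $w=0$ almost everywhere in $\mathcal F_1$. This is clear if $v\ne0$. If $v=0$, then $yw\le0$ by the definition of $\mathcal F_1$, so $yw=0$. Finally, $w=0$ almost everywhere on $\{y=0\}$.

Now consider an interval on which $y>0$ and whose left endpoint $t_1$ has $v(t_1)=0$. There,

$$v(t)=y(t)-y(t_1)-\alpha\int_{t_1}^ty+\int_{t_1}^tw,\qquad v\ge0,\quad w\ge0,\quad vw=0.$$

By Skorokhod's reflection lemma [17, Lemma 3.6.14], these relations have the unique solution

$$\int_{t_1}^tw=\max_{t_1\le\tau\le t}\Big\{y(t_1)-y(\tau)+\alpha\int_{t_1}^\tau y\Big\}.$$

This gives $u=\mathcal Sy^+\ge0$. Intervals with $y<0$ are symmetric, and $u=0$ wherever $y=0$. The resulting function (3) is locally Lipschitz. ∎

**Proof of Lemma 2:** Call $m$ *low* if $\omega_m<\omega_c$, and *high* otherwise. We first choose matrices $g_m$ with $g_mu_m=y_m$. For high $m$, take $g_m=y_mu_m^*/|u_m|^2$. For low $m$, write $y_m=\tau u_m+f$ with $f\perp u_m$, and take

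$$g_m=\tau I+(fu_m^*+u_mf^*)/|u_m|^2.$$

By (6), $\operatorname{Im}g_m<0$ for low $m$, and $\|g_m\|\le\theta\gamma(\omega_m)=O(1/m)$ for high $m$.

*A family of plants.* Let $M\le M'$ be odd integers with $\omega_M>\omega_c$. For $m\le M$, let $\Gamma_m$ range over a small closed ball around $g_m$. We choose these balls so that $\operatorname{Im}\Gamma_m<0$ for low $m$ and $\|\Gamma_m\|\le\frac{1+\theta}2\gamma(\omega_m)$ for high $m$. For $m>M$, put $\Gamma_m=g_m$. For $\eta>0$, define

$$R_m(s)=\Big[\Gamma_m^{-1}+\frac{j(s-j\omega_m)}\eta I\Big]^{-1}\ \ (m\text{ low}),\qquad R_m(s)=\frac{\eta\,\Gamma_m}{\eta+s-j\omega_m}\ \ (m\text{ high}).$$

For low $m$ and $\operatorname{Re}s\ge0$, the matrix in brackets has positive definite imaginary part. Hence, $R_m$ is stable and $\operatorname{Im}R_m(j\omega)<0$. In both cases, $R_m(j\omega_m)=\Gamma_m$ and $\|R_m(j\omega)\|\le c\eta/(\eta+|\omega-\omega_m|)$. Choose $\Omega$ with $\nu\arctan(\omega_c/\Omega)<\pi$, and put

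$$G(s)=\frac{\sqrt\eta\,I}{(1+s/\Omega)^\nu}+\sum_{m\le M'}\Big(\frac{2\omega_ms}{(s+\omega_m)^2}\Big)^\nu\Big[R_m(s)+\overline{R_m(\bar s)}\Big].$$

This plant is real-rational, stable and strictly proper, and $G(0)=\sqrt\eta I$.

The scalar factor in the $m$-th term equals one at $s=j\omega_m$. Therefore, uniformly in $\Gamma$ as $\eta\to0$, the sum is

- $O(\eta\omega)$ on $[0,\omega_1/2]$;
- $\sum_mR_m(j\omega)+O(\eta)$ on $[\omega_1/2,2\omega_{M'}]$;
- $O(\eta\omega^{-\nu})$ on $[2\omega_{M'},\infty)$.

On $(0,\omega_c]$, the first term of $G$ has imaginary part at most $-c\sqrt\eta\,\omega I$, and the high $R_m$ are $O(\eta)$. This gives condition 1 of Definition 1. On $[\omega_c,\infty)$, we have $G=O(\sqrt\eta\,\omega^{-\nu})$, except within $\sqrt\eta$ of a high $\omega_m$ with $m\le M'$. There, $\|G\|\le\|\Gamma_m\|+O(\sqrt\eta)$. Thus, $G\in\mathcal M(\omega_c,\gamma)$ for small $\eta$.

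For $\sigma>0$, put $d_m=G(\sigma+j\omega_m)-\Gamma_m$. The same estimates show that $\|d\|_{\ell^2}$ is arbitrarily small, uniformly in $\Gamma$, if we take $M'$ large, then $\eta$ small, and then $\sigma$ small.

*A fixed point.* Let $z$ be continuous and antiperiodic, with $z_m=0$ for $m\le M$. Let $e^{\sigma t}\tilde u$ be the response (3) to $e^{\sigma t}(y+z)$. The minimum in (3) can be restricted to $[t-T,t]$. Hence, $\tilde u$ is antiperiodic, depends continuously on $z$, and satisfies

$$\|\tilde u-u\|_\infty\le L\|z\|_\infty+o(1)\quad\text{as }\sigma\to0,$$

where $L$ depends only on $T$ and the controller. Define a map $(\Gamma,z)\mapsto(\Gamma',z')$ by

$$\Gamma_m'=g_m+\big[y_m-(g_m+d_m)\tilde u_m\big]\tilde u_m^*/|\tilde u_m|^2\quad(m\le M),$$

$$z_m'=g_m(\tilde u_m-u_m)+d_m\tilde u_m\quad(m>M).$$

The Cauchy-Schwarz and Bessel inequalities give

$$\|z'\|_\infty\le2\Big(\sum_{m>M}\|g_m\|^2\Big)^{1/2}\|\tilde u-u\|_\infty+2\|d\|_{\ell^2}\|\tilde u\|_\infty.$$

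First choose $M$ so that $4L(\sum_{m>M}\|g_m\|^2)^{1/2}\le1$. Next choose the balls for $\Gamma$, then a sufficiently small closed ball for $z$, and finally $M'$, $\eta$ and $\sigma$. Then $\tilde u_m\ne0$ for $m\le M$, and the map sends the product of these balls continuously into itself. Its image is relatively compact, because $\sum_{m>n}|z_m'|\le cn^{-1/2}$.

By Schauder's theorem, there is a fixed point. At this point,

$$G(\sigma+j\omega_m)\tilde u_m=y_m+z_m\quad\text{for all }m.$$

Let $\tilde x$ be the antiperiodic solution of $\dot{\tilde x}=(A-\sigma I)\tilde x+B\tilde u$. Comparing Fourier coefficients gives $C\tilde x=y+z$. This function is $C^1$, and it is nonzero because $y_1\neq0$. By Lemma 1, $e^{\sigma t}(\tilde x,\tilde u)$ is a closed-loop solution. ∎

**Proof of Lemma 3:** Suppose that a finite measure annihilates $t^ie^{-\beta|t|}$ for all $i\ge0$. Its product with $e^{-\beta|t|}$ has a Fourier transform that is analytic in a strip and flat at zero. Hence, the measure vanishes, and these functions span a dense subspace of $C_0(\mathbb R)$.

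We can therefore approximate $f^{(l)}$ by a polynomial in the norm $\sup_t e^{-\beta|t|}|\cdot|$. Integrating $l$ times from zero gives $Q$ with $|Q^{(i)}-f^{(i)}|\le\frac\eta2\cosh\beta t$ for $i\le l$. If $2n_0>\deg Q$, the required bound holds outside a fixed interval for all $n\ge n_0$. On that interval, it holds for large $n$ by uniform convergence. Taking the even or odd part of $Q$ preserves the bound. ∎

**Proof of Lemma 4:** (a) The distribution $\ddot v$ equals $\dot\phi(1)(\delta_{-1}-\delta_1)$ plus a compactly supported integrable function. Hence, the two-sided Laplace transform $\mathcal V$ of $v$ satisfies

$$s^2\mathcal V(s)=2\dot\phi(1)\sinh s+o(1)$$

as $|s|\to\infty$ on each vertical line. Choose a line $\operatorname{Re}s=s_0>0$ that contains no zero of the entire function $\mathcal V$. On it, $|\mathcal V(s)|\ge c|s|^{-2}$.

Multiply $e$ by an even cutoff that equals one on $[-4,4]$ and is supported in $[-5,5]$. Denote the product by $e_1$. Its transform $\mathcal E$ is bounded by $c\|e\|_{C^5[-5,5]}|s|^{-5}$ on the line. Therefore,

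$$f(t)=\frac1{2\pi j}\int_{\operatorname{Re}s=s_0}e^{st}\frac{\mathcal E(s)}{\mathcal V(s)}\,ds$$

satisfies $f*v=e_1$ and $\|f\|_{C^1[-7,7]}\le c\|e\|_{C^5[-5,5]}$. Since $v$ is odd, we may replace $f$ by its odd part when $e$ is even, and by its even part when $e$ is odd. We treat the two parts of a general $e$ separately. Multiplying $f$ by an even cutoff that equals one on $[-6,6]$ and is supported in $[-7,7]$ defines $\mathcal De$.

(b) Since $\hat v\ne0$ almost everywhere, the set $\{f*v:f\in C_c^\infty\}$ has trivial orthogonal complement in the Sobolev space $H^6(\mathbb R)$. This space embeds in $C^5(\mathbb R)$. Taking odd parts of the approximating kernels proves the claim. ∎

**Proof of Lemma 5:** Choose a smooth $F$ that equals $\frac12$ on $(-\infty,-1]$, is positive and nonincreasing on $(-\infty,0)$, equals $e^{-t}-1$ near zero, is negative on $(0,1)$, and vanishes on $[1,\infty)$. For small $\ell>0$, we define two test inputs.

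- The input $y_{\ell,+}$ equals $1-F(-t/\ell)$ for $t\le1$. It then returns to the value $1$ with $\dot y\le y$. By (3), its gap is $-F(-t/\ell)+O(\ell)$ on $[-\ell,0]$ and zero elsewhere.
- The input $y_{\ell,-}$ equals $F(t/\ell)$ for $t\le1$. On $[1,3]$, it is $\ell^2$ times a fixed smooth step that reaches one at $t=2$. It then returns to $\frac12$ with $\dot y\le y$. By (3), its gap is $F(t/\ell)+O(\ell)$ on $[0,\ell]$, $O(\ell^2)$ on $[1,3]$, and zero elsewhere.

The gaps $v_{\ell,\pm}$ have bounded supports, and $v_{\ell,\pm}/\ell$ converges weakly to $\pm\delta_0\int_0^1|F|$ as $\ell\to0$.

(a) For $y=1+3e^{-t^2}$, the function $\dot y-y$ is positive on exactly one bounded interval and negative outside its closure. The gap $v_1$ is therefore a single bump, which starts with zero slope and ends with nonzero slope. So $\omega^2|\hat v_1(\omega)|$ has a positive limit as $|\omega|\to\infty$. On the remaining bounded frequency range, $v_2=v_{\ell,+}$ has a nonvanishing transform for small $\ell$.

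(b) Scaling $y$ by a positive factor scales $\psi_y$ by its square, so the finite sums form a convex cone. Suppose that this cone is not dense. By the Hahn-Banach theorem, there is a nonzero real odd tempered distribution $\Lambda$ such that

$$\langle\Lambda*v,\ \mathring y-h_0*v\rangle\ge0 \tag{15}$$

for all test inputs, where $\hat h_0=\zeta_0$. We derive a contradiction in three stages.

First, take $\varphi\ge0$ in $C_c^\infty(-\infty,0)$, and put $f(t)=\int_t^\infty e^{t-s}\varphi(s)ds$. Then $f$ is Schwartz, $f\ge0$ and $\dot f\le f$. For small $\ell$, adding any positive multiple of $f$ to $y_{\ell,\pm}$ leaves the gap unchanged. Hence, (15) gives $\langle\Lambda*v_{\ell,\pm},f\rangle\ge0$. Dividing by $\ell$ and letting $\ell\to0$ yields $\langle\Lambda,f\rangle=0$. Every function in $C_c^\infty(-\infty,0)$ is a difference of two such functions $f$. Since $\Lambda$ is odd, it is supported at zero, and so

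$$\Lambda=\sum_{i\le n,\ i\text{ odd}}a_i\delta_0^{(i)},\qquad a_n\ne0.$$

Second, suppose that $n\ge3$. The product $FF^{(n)}$ is the derivative of a quadratic expression in $F$ and its derivatives. Comparing boundary terms gives

$$\int_0^1FF^{(n)}=\int_0^\infty(e^{-t}-1)(-e^{-t})\,dt=\tfrac12.$$

For $y_{\ell,\pm}$, the left side of (15) is therefore $\pm\frac12a_n\ell^{1-n}+O(\ell^{2-n})$. It takes both signs, which is impossible. Hence, $n=1$.

Third, let $\Lambda=a_1\delta_0'$. By (4), $\int v\dot y=\int vy$, so (15) becomes

$$a_1\Big(\int vy\,dt+\frac1{2\pi}\int\omega\operatorname{Im}\zeta_0\,|\hat v|^2d\omega\Big)\le0.$$

Take any real $Y\in C_c^\infty$, and use the test input $y=Y\chi_\ell+\ell b$. Here, $\chi_\ell$ is smooth, takes values in $[0,1]$, vanishes on $\ell\mathbb Z$ and tends to one in measure on bounded sets. The fixed smooth function $b$ takes values in $[0,1]$, vanishes on an interval containing the support of $Y$, and equals one outside a larger interval.

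By (3), $u=O(\ell)$ uniformly and $v$ has bounded support. Thus, $v\to Y$ in $L^2$ and $\int vy\to\int Y^2$ as $\ell\to0$. In the limit,

$$a_1\int\big(1+\omega\operatorname{Im}\zeta_0\big)|\hat Y|^2d\omega\le0\quad\text{for all }Y.$$

The weight is even, bounded and continuous, and it takes both signs. Hence, $a_1=0$, which is a contradiction. ∎
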